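# A Short Proof of the PAC Bound for Future-Dependent Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the PAC guarantee of Uehara et al. for off-policy evaluation (OPE) in partially observable MDPs (POMDPs). Existing analyses of their minimax estimator and its relatives either treat the inner and outer optimization problems in turn or rely on localized empirical process theory. We give a self-contained proof that uses one Chernoff bound and one union bound. It yields explicit constants and improves the stated horizon factor from $(1-\gamma)^{-2}$ to $(1-\gamma)^{-1}$. It also determines the correct dependence on the stabilizer $\lambda$. A one-state example shows that our dependence is optimal for $\lambda<1$, and that the original statement is false for $\lambda\ge 1$. After a rescaling of the completeness assumption, the same proof covers every $\lambda>0$.

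## 1 Introduction

OPE asks for the value of one policy given data logged by another. Under partial observability, importance sampling can have error exponential in the horizon. Uehara et al. [1] address this by learning a value function of future observations, with past observations as instruments. Their main result [1, Theorem 3] assumes realizability, Bellman completeness and two nondegeneracy conditions. It states that, with probability $1-\delta$,

$$
|J(\pi^e)-\hat J_{\mathrm{VM}}|\le \frac{c\,(\lambda+1/\lambda)}{(1-\gamma)^2}\,\max(1,C_{\mathcal Q},C_\Xi)\;\mathrm{IV}\cdot\mathrm{Dr}\,\sqrt{\frac{\ln(c|\mathcal Q||\Xi|/\delta)}{n}}. \tag{1}
$$

The notation is defined below. The substantial step is an $n^{-1/2}$ bound on the Bellman residual of the learned function, for which [1] refers to a proof of Shi et al. [2].

Our goal is a direct proof. The idea is that a candidate function can be selected only if one of $|\Xi|$ explicit i.i.d. averages is nonnegative. If the candidate has a large residual, each of these averages has a negative mean that also controls its second moment. Markov's inequality for the exponential then rules the candidate out. We make three contributions.

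- We prove the residual bound, the value bound and the identification formula (Theorems 1–3 of [1]) without invoking any result of [1] or any packaged concentration inequality.
- We obtain an explicit constant, a single power of $(1-\gamma)^{-1}$, and $\lambda^{-1/2}$ in place of $\lambda^{-1}$ for small $\lambda$.
- We show that (1) needs two corrections. First, $c$ must depend on the sizes of the reward and of the one-step importance ratio. Second, under the completeness assumption of [1], the constant must diverge as $\lambda\uparrow1$, and no vanishing bound holds for $\lambda\ge1$.

Thus we prove the guarantee for every $\lambda$ at which it is true. We also give a form of completeness under which the factor $\lambda+1/\lambda$ is valid for all $\lambda>0$.

### 1.1 Related Literature

**Bellman residual minimization.** The estimator descends from Antos, Szepesvári and Munos [3]. The finite-class proofs of Chen and Jiang [4] and Shi et al. [2] have two stages. They first use Bernstein's inequality to analyze the empirical inner maximizer, uniformly over candidates. They then apply it again to the outer minimizer and combine the errors. We never estimate the inner maximizer. Zhang and Jiang [5] give a finite-horizon version of (1) at $\lambda=1/2$. Their bound already has a single horizon factor and the square-root dependence on the importance ratio that we obtain.

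**Minimax estimation of conditional moment models.** Comparing the objective at the estimator with the objective at a true solution, using the residual as a test function, is a known device. See Dikkala et al. [6] and Bennett et al. [7]. Inequality (3) below is that comparison. Those works treat infinite classes through localized uniform concentration. Even for finite classes, their route bounds the two ends of the comparison separately, absorbs the norm-dependent deviation terms, and solves for the residual. Our simplification is to subtract the two ends *before* applying probability. Only the sign of one average then matters, so there are no deviation terms to absorb.

**Fast rates through exponential moments.** Excluding each bad hypothesis by a Chernoff bound is a standard argument for empirical risk minimization; see Mehta and Williamson [8] and van Erven et al. [9]. We borrow it for the minimax problem.

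**Coverage in POMDPs.** The size of the coverage coefficients, and the limits of such guarantees, are studied in [5, 10, 11]. We keep the coefficients of [1]. The telescoping identity in Lemma 1 is standard, and versions appear in [1, 5].

## 2 Preliminaries

**Model setup.** A POMDP starts at a latent state $S_0\sim\nu_{\mathcal S}$. Under a policy $\pi$ it evolves by

$$
O_t\sim\mathbb O(\cdot\mid S_t),\quad A_t\sim\pi(\cdot\mid O_t),\quad R_t=r(S_t,A_t),\quad S_{t+1}\sim\mathbb T(\cdot\mid S_t,A_t),
$$

where $|r|\le R_{\max}$ and $R_{\max}>0$. For $\gamma\in[0,1)$, the target is $J(\pi^e)=\mathbb E_{\pi^e}[\sum_{t\ge0}\gamma^tR_t]$. The behavior policy $\pi^b$ satisfies $\pi^e\le C_\mu\pi^b$, which forces $C_\mu\ge1$.

**Offline data.** A history $H$ and a state $S$ are drawn from some joint law. Given $(H,S)$, the POMDP runs from $S$ under $\pi^b$ and produces $O,A,R,S',\dots$. The future $F$ consists of $M_F$ consecutive observations starting with $O$, together with the actions between them. The same window one step later is $F'$.

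We observe $n$ i.i.d. copies of $(H,O,A,R,F')$, and this tuple determines $F$. As in [1, Section 5], the law $\nu_{\mathcal F}$ of $F$ when $S\sim\nu_{\mathcal S}$ is known.

**Notation.** We write $\mathbb E$ and $\mathbb E_{\mathcal D}$ for population and sample averages of the data, and $\|\cdot\|$ for the population $L^2$ norm. The law of $S$ in the data is $P_{\pi^b}$. The discounted occupancy is $d_{\pi^e}=(1-\gamma)\sum_t\gamma^t\Pr_{\pi^e}(S_t\in\cdot)$, and $\|\cdot\|_e$ is its $L^2$ norm. Finally, $\mu=\pi^e(A\mid O)/\pi^b(A\mid O)$, so that $0\le\mu\le C_\mu$ and $\mathbb E[\mu\mid H]=1$.

## 3 Identification via Bellman Residuals

We first express the evaluation error of any function of the future through its residual.

**Definition 1 (Bellman residuals [1]).** For a bounded function $q$ of the future, let

$$
Z_q=\mu\{R+\gamma q(F')\}-q(F),\qquad \mathcal Tq=\mathbb E[Z_q\mid H=\cdot\,],\qquad \mathcal T^Sq=\mathbb E[Z_q\mid S=\cdot\,].
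$$

If $\mathcal Tq=0$ almost surely, $q$ is called a *learnable future-dependent value function*.

The sampling scheme gives $(\mathcal Tq)(H)=\mathbb E[(\mathcal T^Sq)(S)\mid H]$.

**Remark 1 (States outside the data).** We define $(\mathcal T^Sq)(s)$ at every $s$ by running $\pi^b$ from $s$. In [1] it is set to zero outside the support of the data. The choice is immaterial when $d_{\pi^e}\ll P_{\pi^b}$. Otherwise the zero convention would discard rewards that $\pi^e$ collects at unlogged states. The next identity, which [1] also uses, would then fail.

**Lemma 1 (Error identity).** For every bounded $q$,

$$
J(\pi^e)-\mathbb E_{\nu_{\mathcal F}}[q]=(1-\gamma)^{-1}\,\mathbb E_{d_{\pi^e}}[\mathcal T^Sq].
$$

**Theorem 1 (Identification).** Suppose that $d_{\pi^e}\ll P_{\pi^b}$, and that $\mathbb E[g(S)\mid H]=0$ implies $g(S)=0$ almost surely. Then $J(\pi^e)=\mathbb E_{\nu_{\mathcal F}}[b]$ for every learnable future-dependent value function $b$.

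## 4 Estimation with Finite Function Classes

Let $\mathcal Q$ and $\Xi$ be finite classes of functions of $F$ and of $H$, bounded in absolute value by $C_{\mathcal Q}$ and $C_\Xi$. Put $C=\max(R_{\max},C_{\mathcal Q},C_\Xi)$. For $\lambda>0$, Algorithm 1 of [1] computes

$$
\ell(q,\xi)=Z_q\,\xi(H)-\lambda\,\xi(H)^2,\qquad
\hat b_V\in\operatorname*{argmin}_{q\in\mathcal Q}\max_{\xi\in\Xi}\mathbb E_{\mathcal D}[\ell(q,\xi)],\qquad
\hat J_{\mathrm{VM}}=\mathbb E_{\nu_{\mathcal F}}[\hat b_V]. \tag{2}
$$

Ties may be broken arbitrarily.

**Remark 2 (Normalization).** Parts of [1] write the stabilizer as $\lambda\xi^2/2$. With that convention, the thresholds on $\lambda$ in this paper double.

## 5 Finite Sample Results

Throughout this section, $\delta\in(0,1)$.

**Residual of $\hat b_V$.** All of the statistical work is in the following theorem.

**Theorem 2 (Residual bound).** Let $0<\lambda<1$. Assume

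- (a) *realizability:* $\mathcal Tb=0$ for some $b\in\mathcal Q$;
- (b) *Bellman completeness:* $\mathcal T\mathcal Q\subset\Xi$.

Then, with probability at least $1-\delta$,

$$
\|\mathcal T\hat b_V\|\le\varepsilon_n:=\frac{8C}{\sqrt\lambda\,(1-\lambda)}\sqrt{\frac{C_\mu\ln(|\mathcal Q||\Xi|/\delta)}{n}}.
$$

The proof, in Appendix B.1, studies the single variable $\ell(b,\xi)-\ell(q,\mathcal Tq)$. Its mean is $-\lambda\|\xi\|^2-(1-\lambda)\|\mathcal Tq\|^2$, which explains the range $0<\lambda<1$.

**Error of $\hat J_{\mathrm{VM}}$.** The two conversion coefficients of [1] are

$$
\mathrm{IV}=\max_{q\in\mathcal Q}\frac{\|\mathcal T^Sq\|}{\|\mathcal Tq\|},\qquad
\mathrm{Dr}=\max_{q\in\mathcal Q}\frac{\|\mathcal T^Sq\|_e}{\|\mathcal T^Sq\|}.
$$

Each maximum omits functions whose denominator is zero, and an empty maximum is $0$.

**Theorem 3 (PAC bound).** Let $0<\lambda<1$. Assume (a), (b), and that for every $q\in\mathcal Q$,

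- (c) $\|\mathcal Tq\|=0$ implies $\|\mathcal T^Sq\|=0$;
- (d) $\|\mathcal T^Sq\|=0$ implies $\|\mathcal T^Sq\|_e=0$.

Then, with probability at least $1-\delta$,

$$
|J(\pi^e)-\hat J_{\mathrm{VM}}|\le\frac{\mathrm{IV}\cdot\mathrm{Dr}}{1-\gamma}\,\varepsilon_n.
$$

Conditions (a)–(d) are those of [1, Theorem 3]. A change of scale gives the form (1) for every stabilizer.

**Corollary 1 (Arbitrary stabilizers).** Let $\lambda>0$ and $\alpha=\min\{1,1/(2\lambda)\}$. Replace (b) by $\alpha\,\mathcal T\mathcal Q\subset\Xi$, which is (b) itself when $\lambda\le1/2$. Then the conclusions of Theorems 2 and 3 hold with $\varepsilon_n$ replaced by

$$
46\,(\lambda+1/\lambda)\,C\sqrt{\frac{C_\mu\ln(|\mathcal Q||\Xi|/\delta)}{n}}.
$$

**Sharpness.** The next result shows that our corrections to (1) are forced. It is not used in the upper bounds.

**Proposition 1 (Matching lower bound).** Fix $\lambda>0$, $R_{\max}>0$ and $C_\mu\ge1$, and set

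$$
\Delta=\frac{R_{\max}}{2\sqrt\lambda\,(1-\lambda)}\sqrt{\frac{C_\mu}{n}}\quad\text{if }\lambda<1,\qquad\qquad \Delta=1\quad\text{if }\lambda\ge1.
$$

For all sufficiently large $n$ there is a stationary instance satisfying (a)–(d), with

$$
\gamma=0,\qquad \mathrm{IV}=\mathrm{Dr}=1,\qquad |\mathcal Q|=2,\qquad |\Xi|=3,\qquad C_{\mathcal Q},C_\Xi\le1,
$$

in which $|J(\pi^e)-\hat J_{\mathrm{VM}}|=\Delta$ with probability greater than $0.15$. If $\lambda<1$, the instance also has $C=R_{\max}$.

Take $\delta=0.1$. For $\lambda<1$, the bound of Theorem 3 on this instance is $16\sqrt{\ln60}\,\Delta$, so it is tight up to an absolute constant. The right side of (1) is $c(\lambda+1/\lambda)\sqrt{\ln(60c)/n}$. Hence (1) fails for $\lambda\ge1$. For $\lambda<1$, its constant cannot stay bounded as $\lambda\uparrow1$, $R_{\max}\to\infty$ or $C_\mu\to\infty$.

**Remark 3 (Memory-based policies).** For policies with a finite memory window, append that window to both $S$ and $F$, as in [1, Appendix C]. The augmented state is Markov under both policies, and $\mathbb E[\mu\mid H]=1$ still holds. The proofs of Lemma 1, Theorems 1–3 and Corollary 1 therefore apply unchanged.

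## 6 Conclusion

The PAC bound for future-dependent OPE follows from one Chernoff bound and a telescoping sum. The same calculation gives the optimal dependence on the stabilizer and on the importance ratio. Like the theorem of [1], our results concern finite classes and independent tuples. For infinite classes, the localized analyses of [6, 7] remain the appropriate tools.

## References

[1] M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi and W. Sun. Future-dependent value-based off-policy evaluation in POMDPs. NeurIPS, 2023. arXiv:2207.13081.

[2] C. Shi, M. Uehara, J. Huang and N. Jiang. A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. ICML, 2022. arXiv:2111.06784.

[3] A. Antos, C. Szepesvári and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning* 71(1):89–129, 2008.

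[4] J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019. arXiv:1905.00360.

[5] Y. Zhang and N. Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. NeurIPS, 2024. arXiv:2402.14703.

[6] N. Dikkala, G. Lewis, L. Mackey and V. Syrgkanis. Minimax estimation of conditional moment models. NeurIPS, 2020. arXiv:2006.07201.

[7] A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291, 2022.

[8] N. Mehta and R. Williamson. From stochastic mixability to fast rates. NIPS, 2014.

[9] T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR* 16, 2015. arXiv:1507.02592.

[10] Y. Zhu and Y. Lu. A covering framework for offline POMDPs learning using belief space metric. AISTATS, 2026. arXiv:2603.03191.

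[11] P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Let $v(s)=\mathbb E[q(F)\mid S=s]$, computed by running $\pi^b$ from $s$. Given $(S,O,A,S')$, the mean of $q(F')$ is $v(S')$. The weight $\mu$ changes the law of $A$ from $\pi^b$ to $\pi^e$. Hence, for every $t$,

$$
(\mathcal T^Sq)(s)=\mathbb E_{\pi^e}[R_t+\gamma v(S_{t+1})-v(S_t)\mid S_t=s].
$$

Average over $S_t$ under $\pi^e$, multiply by $\gamma^t$, and sum over $t\ge0$. The left side becomes $(1-\gamma)^{-1}\mathbb E_{d_{\pi^e}}[\mathcal T^Sq]$. Since $v$ is bounded, the right side telescopes to $J(\pi^e)-\mathbb E_{\nu_{\mathcal S}}[v]=J(\pi^e)-\mathbb E_{\nu_{\mathcal F}}[q]$. ∎

### A.2 Proof of Theorem 1

We have $\mathbb E[(\mathcal T^Sb)(S)\mid H]=(\mathcal Tb)(H)=0$. So $\mathcal T^Sb$ vanishes $P_{\pi^b}$-almost surely, and hence $d_{\pi^e}$-almost surely. Apply Lemma 1. ∎

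## B Proofs for Section 5

### B.1 Proof of Theorem 2

Fix $b$ as in (a). For $(q,\xi)\in\mathcal Q\times\Xi$, define

$$
W_{q,\xi}=\ell(b,\xi)-\ell(q,\mathcal Tq).
$$

If $q$ is a minimizer in (2), then $\mathcal Tq\in\Xi$ and $b\in\mathcal Q$ give

$$
\mathbb E_{\mathcal D}[\ell(q,\mathcal Tq)]\le\max_{\xi\in\Xi}\mathbb E_{\mathcal D}[\ell(q,\xi)]\le\max_{\xi\in\Xi}\mathbb E_{\mathcal D}[\ell(b,\xi)]. \tag{3}
$$

Thus $\mathbb E_{\mathcal D}[W_{q,\xi}]\ge0$ for some $\xi$. By a union bound, it suffices to show that this event has probability at most $\delta/(|\mathcal Q||\Xi|)$ for each fixed pair $(q,\xi)$ with $\|\mathcal Tq\|>\varepsilon_n$.

Fix such a pair, and write $W=W_{q,\xi}$ and $g=\mathcal Tq$. Since $\mathbb E[Z_b\mid H]=0$ and $\mathbb E[Z_q\mid H]=g(H)$,

$$
m:=-\mathbb E[W]=\lambda\|\xi\|^2+(1-\lambda)\|g\|^2.
$$

In $W=(Z_b-\lambda\xi)\,\xi-(Z_q-\lambda g)\,g$, each parenthesis is at most $2C(1+\mu)$ in absolute value. Therefore

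$$
|W|\le2C(1+\mu)(|\xi|+|g|)\le8C^2C_\mu.
$$

Also $\mathbb E[(1+\mu)^2\mid H]\le2C_\mu\,\mathbb E[1+\mu\mid H]=4C_\mu$. Cauchy–Schwarz gives $(x+y)^2\le\frac{\lambda x^2+(1-\lambda)y^2}{\lambda(1-\lambda)}$. Together these yield

$$
\mathbb E[W^2]\le\frac{16C^2C_\mu}{\lambda(1-\lambda)}\,m=\frac{m}{2\eta},\qquad\text{where }\ \eta:=\frac{\lambda(1-\lambda)}{32C^2C_\mu}.
$$

We have $|\eta W|\le1$, and $e^x\le1+x+x^2$ on $[-1,1]$. Markov's inequality and independence now give

$$
\Pr\big(\mathbb E_{\mathcal D}[W]\ge0\big)\le\big(\mathbb E[e^{\eta W}]\big)^n\le\Big(1-\frac{\eta m}{2}\Big)^n\le e^{-n\eta(1-\lambda)\varepsilon_n^2/2}=\frac{\delta}{|\mathcal Q||\Xi|}.\qquad∎
$$

### B.2 Proof of Theorem 3

For every $q\in\mathcal Q$, Lemma 1 and Cauchy–Schwarz give

$$
(1-\gamma)\,\big|J(\pi^e)-\mathbb E_{\nu_{\mathcal F}}[q]\big|\le\|\mathcal T^Sq\|_e\le\mathrm{Dr}\,\|\mathcal T^Sq\|\le\mathrm{Dr}\cdot\mathrm{IV}\,\|\mathcal Tq\|.
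$$

Here (d) and (c) cover the functions omitted from the definitions of $\mathrm{Dr}$ and $\mathrm{IV}$. Take $q=\hat b_V$ and apply Theorem 2. ∎

### B.3 Proof of Corollary 1

Replacing $(\Xi,\lambda)$ by $(\Xi/\alpha,\alpha\lambda)$ divides the objective in (2) by $\alpha$, so the minimizers do not change. The new problem satisfies (b). Its stabilizer is $\alpha\lambda\le1/2$, and its bound $C$ is at most $C/\alpha$.

The prefactor in $\varepsilon_n$ is therefore at most $16C/(\alpha\sqrt{\alpha\lambda})$. This equals $16C/\sqrt\lambda$ for $\lambda\le1/2$ and $32\sqrt2\,\lambda C$ otherwise. Both are at most $46(\lambda+1/\lambda)C$. ∎

### B.4 Proof of Proposition 1

Take one state, one observation, $\gamma=0$, actions $a\in\{-1,0,1\}$ and reward $R_{\max}a$. Let $\pi^e(\pm1)=1/2$ and $\pi^b(\pm1)=1/(2C_\mu)$. Then $J(\pi^e)=0$. The variable $Y=\mu R$ is independent of $H$, with mean $0$ and variance $R_{\max}^2C_\mu$.

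Put $\sigma=R_{\max}\sqrt{C_\mu/n}$ and $u=\sigma/(2\lambda)$, and use the classes of constant functions

$$
\mathcal Q=\{0,\Delta\},\qquad\Xi=\{0,-\Delta,u\}.
$$

Since $\mathcal Tq=\mathcal T^Sq=-q$, conditions (a)–(d) hold and $\mathrm{IV}=\mathrm{Dr}=1$. The claims about $C_{\mathcal Q}$, $C_\Xi$ and $C$ hold for large $n$, because $u\to0$, and $\Delta\to0$ when $\lambda<1$.

Let $\bar Y=\mathbb E_{\mathcal D}[Y]$, so that the empirical objective is $G(q,\xi)=\xi(\bar Y-q)-\lambda\xi^2$. By the central limit theorem, $\Pr(\bar Y>\sigma)\to\Pr(N(0,1)>1)>0.15$. On the event $\bar Y>\sigma$ we have $G(0,u)>\sigma^2/(4\lambda)$, whereas

$$
G(\Delta,0)=0,\qquad G(\Delta,u)=G(0,u)-u\Delta,\qquad G(\Delta,-\Delta)<(1-\lambda)\Delta^2-\sigma\Delta.
$$

The last expression is negative if $\lambda\ge1$. If $\lambda<1$, it equals

$$
\frac{\sigma^2}{4\lambda}\cdot\frac{1-2\sqrt\lambda}{1-\lambda}\le\frac{\sigma^2}{4\lambda}.
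$$

In both cases $\max_\xi G(\Delta,\xi)<G(0,u)$. Hence $\Delta$ is the unique minimizer in (2), and $\hat J_{\mathrm{VM}}=\Delta$. ∎
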